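# How singular can Bartlett's matrix be in strong mixing processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** CUSUM tests for a change in the autocovariances at lags $0,\dots,L$ are normalized by the inverse of Bartlett's matrix. For a mixing process this matrix can be singular, and even zero. We ask whether one process can keep acquiring new null directions as $L$ grows. For absolutely regular processes the answer is no, whatever the mixing rate. For strong mixing processes under the usual assumptions of the test, we show that the Gaussian Bartlett formula is an asymptotic lower bound at high lags. The answer is then again no if the spectral density is positive or the mixing is rapid. In general the answer is yes. We construct a three-valued process, with $\alpha(n)=O(n^{-r})$ for every $r<1/2$, whose sample autocovariance converges at rate $1/n$ at infinitely many lags. The exponent $1/2$ is shown to be sharp.

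**MSC:** Primary 62M10, 60G10. Secondary 37A25, 60F17.

**Key words and phrases:** Bartlett's formula, strong mixing, absolute regularity, coboundary, CUSUM test.

## 1 Introduction

The limiting covariance matrix of sample autocovariances was computed for linear processes by Bartlett (1946). Romano and Thombs (1996) treated strong mixing sequences, and Francq and Zakoïan (2009) gave formulas for a class of nonlinear models. Lee et al. (2003) and Berkes et al. (2009) used sample autocovariances to detect changes in linear processes. Azizzadeh and Rezakhah (2012) proposed a CUSUM test for strong mixing processes. Their statistic contains the inverse square root of Bartlett's matrix $C_L$ for the lags $0,\dots,L$, but their assumptions do not make $C_L$ invertible.

The closest earlier results are the following. Tone (2010) obtained nondegenerate covariance matrices for sums of mixing vectors under the condition $\rho^*(1)<1$; see also Bradley (2011). Overlapping lagged products typically violate that condition. Keenan (1997), Wu (2009) and Xiao and Wu (2014) showed, under cumulant or physical dependence conditions, that sample autocovariances at large lags behave as in the Gaussian case. When the fourth cumulants are summable, Bartlett's matrix is a compact perturbation of the Gaussian one, so a positive spectral density bounds its corank. The standard mixing condition for this has an extra factor $n^2$ in the series of assumption (A) below (Andrews, 1991).

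Throughout, $\{X_t:t\in\mathbb Z\}$ is strictly stationary with $EX_0=0$ and $0<EX_0^2<\infty$. Put $\mathcal F_t=\sigma(X_s:s\le t)$, $\mathcal F^t=\sigma(X_s:s\ge t)$ and
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0,\ B\in\mathcal F^n\}.\tag{1.1}$$
Let $\beta(n)\in[0,1]$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws. The process is *strong mixing* if $\alpha(n)\to0$, which we always assume. It is *absolutely regular* if $\beta(n)\to0$. Strong mixing implies ergodic-theoretic mixing and triviality of both tail fields (Bradley, 2005). A sequence is called *rapid* if it is $O(n^{-c})$ for every $c$.

In this article we ask whether the corank of $C_L$ stays bounded as $L\to\infty$. This question appears not to have been studied. Section 2 gives the positive results, none of which uses cumulants, and their meaning for the CUSUM test. Section 3 constructs a process with infinitely many degenerate lags at the critical mixing exponent. Section 4 states what remains open.

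## 2 Main results

We work on the sequence space, with shift $\tau$. For a finitely supported real sequence $a=(a_h)_{h\ge0}$ let
$$\ell_t=\sum_h a_hX_{t-h},\qquad Y_t=X_t\ell_t .$$
The *degree* of $a$ is the largest $h$ with $a_h\ne0$, and $|a|$ is its Euclidean norm. Call $a$ **rigid** if, for some integrable $G_0$ and $G_t=G_0\circ\tau^t$,
$$Y_t-EY_t=G_t-G_{t-1}.\tag{2.1}$$
Write $\gamma(h)=EX_0X_h$ and $\hat\gamma_n(h)=n^{-1}\sum_{t=1}^{n-h}X_tX_{t+h}$. For rigid $a$, the error $\sum_ha_h(\hat\gamma_n(h)-\gamma(h))$ is $O(1/n)$ in $L^1$.

A *lag* $h$ is rigid if the $h$-th unit vector is rigid. The rigid sequences form a vector space, whose dimension we denote by $\nu$. Lemma 4 below identifies $\nu$ with the limiting corank of $C_L$.

**Theorem 1:** *If $\{X_t\}$ is absolutely regular, then $\nu<\infty$.*

We first collect three lemmas.

**Lemma 1** (Davydov, 1968): *If $\xi$ is $\mathcal F_0$-measurable, $\zeta$ is $\mathcal F^n$-measurable and $1/p+1/q<1$, then*
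$$|\mathrm{Cov}(\xi,\zeta)|\le12\|\xi\|_q\|\zeta\|_p\,\alpha(n)^{1-1/p-1/q}.$$
*By duality, $\|E(\zeta|\mathcal F_0)-E\zeta\|_q\le12\|\zeta\|_p\,\alpha(n)^{1/q-1/p}$ for $1\le q<p$.*

**Lemma 2:** *If $a$ is rigid of degree $m$, then $G_0$ is measurable with respect to both $\mathcal F_0$ and $\mathcal F^{1-m}$.*

**Proof of Lemma 2:** By the ergodic theorem, $G_0-EG_0$ is the Cesàro limit of $G_0-G_{-k}$, and also of $G_0-G_k$. Now use (2.1). □

**Lemma 3:** *Let $x_i=X_i$ for all $i$, or $x_i=X_{-i}$ for all $i$. For any $0<i_1<i_2<\cdots$ and Borel functions $F_k$,*
$$P\big(x_{i_k}=F_k(x_0,\dots,x_{i_k-1})\text{ for all }k\big)=0 .$$

**Proof of Lemma 3:** Let $\mathcal G_i=\sigma(x_j:j<i)$, and let $1-\eta_i$ be the largest atom of the conditional law of $x_i$ given $\mathcal G_i$. If $x_0$ were $\mathcal G_0$-measurable, it would be tail measurable, hence constant. So $E\eta_0>0$.

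By mixing, $\mathrm{Cov}(\eta_0,\eta_n)\to0$. Hence $n^{-1}\sum_{k\le n}\eta_{i_k}\to E\eta_0$ in $L^2$, and $\sum_k\eta_{i_k}=\infty$ a.s. Given $\mathcal G_{i_k}$, the $k$-th equality fails with probability at least $\eta_{i_k}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many equalities fail. □

**Proof of Theorem 1:** Fix $g\ge1$ with $\beta(g+1)<1$, and put
$$x=(X_{-i})_{i\ge0},\qquad y=(X_1,\dots,X_g),\qquad z=(X_t)_{t>g}.$$
Suppose $\nu=\infty$. Then there are rigid sequences $a^{(k)}$, vanishing at the lags $0,\dots,g$, with degrees $m_1<m_2<\cdots$. Writing $w=(w_t)_{t\ge1}=(y,z)$, define
$$H_k(x,y,z)=\sum_{i\ge0}x_i\sum_{t\ge1}a^{(k)}_{t+i}w_t+\sum_{s=1}^g y_s\sum_{t>g}a^{(k)}_{t-s}z_t .$$
This function is affine in $y$. The sum $\sum_{t=1}^{g+m_k}Y_t$ for $a^{(k)}$ equals $H_k$ plus a function of $z$. So (2.1) and Lemma 2 give Borel functions $\phi_k,\psi_k$ such that, almost surely,
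$$H_k(x,y,z)=\phi_k(x)+\psi_k(z)\quad\text{for all }k.\tag{2.2}$$

Let $\mathcal E$ be the set of pairs $(x,z)$ for which (2.2) has a solution $y\in\mathbb R^g$. A decreasing sequence of affine subspaces of $\mathbb R^g$ stabilizes. Thus the system is solvable exactly when its finite subsystems are, and $\mathcal E$ is Borel. It has full measure under the joint law of $(x,z)$. Since $\beta(g+1)<1$, it has measure $p>0$ under the product law.

Take independent $x,x',z,z'$ with the respective marginal laws. By two applications of the Cauchy–Schwarz inequality, all four pairs $(x,z),(x,z'),(x',z),(x',z')$ lie in $\mathcal E$ with probability at least $p^4$. On this event the affine system
$$H_k(x,y^1,z)-H_k(x,y^2,z')-H_k(x',y^3,z)+H_k(x',y^4,z')=0,\quad k\ge1,\tag{2.3}$$
has a solution $\mathbf y=(y^1,\dots,y^4)\in\mathbb R^{4g}$. By Lemma 3 the law of $z$ has no atoms. We can therefore fix $x'$ and $z\ne z'$ so that (2.3) is solvable for a set of $x$ of positive probability.

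The solution sets of the initial subsystems of (2.3) also stabilize. Hence there is a nonrandom $N$ such that, with positive probability, the least-norm solution $\mathbf y$ of the first $N$ equations exists and solves all of them. This $\mathbf y$ is a Borel function of $x_0,\dots,x_{m_N}$.

Put $w=(y^1,z)$ and $w'=(y^2,z')$, and let $v$ be the first index with $w_v\ne w'_v$. After shrinking the event we may take $v$ nonrandom. The $k$-th equation reads
$$\sum_{i\ge0}x_i\sum_{t\ge v}a^{(k)}_{t+i}(w_t-w'_t)=\text{a function of }\mathbf y .$$
The coefficient of $x_i$ vanishes for $i>m_k-v$. For $i=m_k-v$ it equals $a^{(k)}_{m_k}(w_v-w'_v)\ne0$. So on one event of positive probability, and for all $k$ with $m_k-v>m_N$, the coordinate $x_{m_k-v}$ is a Borel function of the preceding ones. This contradicts Lemma 3. □

### 2.1 Degrees of freedom of the CUSUM statistic

The assumption of Azizzadeh and Rezakhah (2012) is
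$$E|X_0|^{4+2\delta}<\infty\quad\text{and}\quad\sum_n\alpha(n)^{\delta/(2+\delta)}<\infty\quad\text{for some }\delta>0.\tag{A}$$
Under (A) the limits $c_{hk}=\lim n\,\mathrm{Cov}(\hat\gamma_n(h),\hat\gamma_n(k))$ exist, and Bartlett's matrix is $C_L=[c_{hk}]_{h,k=0}^L$. Put
$$\sigma^2(a)=\sum_{h,k}a_ha_kc_{hk}=\lim_n n^{-1}\mathrm{Var}(Y_1+\dots+Y_n).$$
Let $\mathcal P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. The next lemma is a standard consequence of the decomposition of Gordin (1969).

**Lemma 4:** *Under (A), $D_0=\sum_{s\ge0}\mathcal P_0Y_s$ converges in $L^1$ and $ED_0^2\le\sigma^2(a)$. Moreover $\sigma^2(a)=0$ if and only if $a$ is rigid. Hence the corank of $C_L$ increases to $\nu$.*

**Proof:** Let $q=(2+\delta)/(1+\delta)$. By Lemma 1, $G_t=-\sum_{s>t}E(Y_s-EY_s|\mathcal F_t)$ converges in $L^q$, and
$$Y_t-EY_t=D_0\circ\tau^t+G_t-G_{t-1}.$$
For bounded $\xi$ let $M_n=\sum_{t=1}^n(\mathcal P_0\xi)\circ\tau^t$. The Hölder and Burkholder inequalities give
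$$\mathrm{Cov}\Big(M_n,\sum_{t=1}^nY_t\Big)=nE\xi D_0+O(\sqrt n).$$
Hence $E\xi D_0\le\|\xi\|_2\,\sigma(a)$. Taking for $\xi$ the truncations of $D_0$ yields $\|D_0\|_2\le\sigma(a)$. In particular $\sigma(a)=0$ implies (2.1).

Conversely, $n^{-1/2}\sum_{t=1}^n(Y_t-EY_t)\Rightarrow N(0,\sigma^2(a))$ by Ibragimov (1962). So (2.1) forces $\sigma(a)=0$. □

Let $\Delta_k=(\hat\gamma_k(h)-\hat\gamma_n(h))_{h=0}^L$, and let $C_L^+$ be the Moore–Penrose inverse of $C_L$.

**Corollary 1:** *Assume (A) and $\nu<\infty$, the latter being automatic under absolute regularity. For every sufficiently large fixed $L$,*
$$\max_{L\le k<n}\frac{k^2}{n}\Delta_k^TC_L^+\Delta_k\ \Rightarrow\ \sup_{0\le t\le1}\sum_{j=1}^{L+1-\nu}W_j^0(t)^2,$$
*where the $W_j^0$ are independent Brownian bridges.*

**Proof:** By Lemma 4, $C_L$ has rank $L+1-\nu$ for large $L$. Apply the functional central limit theorem of Herrndorf (1985) to the projection of $(X_tX_{t-h})_{h=0}^L$ on the range of $C_L$. □

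**Example:** Every finite value of $\nu$ occurs. Gaussian white noise has $\nu=0$. Given $L\ge0$, take a stationary renewal set with gaps uniform on $\{L+1,\dots,2L+2\}$. At a renewal time let $X_t=\pm\sqrt{\text{preceding gap}}$, with independent fair signs. Elsewhere let $X_t=0$.

This is a bounded white noise with exponentially decaying $\beta(n)$. The partial sums of $X_t^2-1$ are bounded, and $X_tX_{t-h}=0$ for $1\le h\le L$. Hence $C_L=0$. For $a\ne0$ supported on lags above $L$ we have $\sigma^2(a)=\sum a_h^2EX_0^2X_h^2>0$. So $\nu=L+1$.

### 2.2 Lower bounds for the covariance matrix

We now drop absolute regularity. Under (A) there is a continuous spectral density $f$, with $\gamma(h)=\int_{-\pi}^\pi e^{ih\omega}f(\omega)d\omega$.

**Theorem 2:** *Assume (A). For every $\varepsilon>0$ there is $K$ such that all $a$ with $a_0=\dots=a_K=0$ satisfy*
$$\sigma^2(a)\ \ge\ 2\pi\int_{-\pi}^{\pi}\Big|\sum_ha_he^{ih\omega}\Big|^2f(\omega)^2d\omega-\varepsilon|a|^2.\tag{2.4}$$
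*Furthermore:*

- *(i) The corank of $C_L$ is $o(L)$.*
- *(ii) If $f>0$ and $c<(2\pi\min f)^2$, the number of eigenvalues of $C_L$ below $c$ is bounded in $L$. In particular $\nu<\infty$.*
- *(iii) If $\alpha(n)$ is rapid, then $\nu<\infty$ even if $f$ has zeros.*

**Theorem 3:** *Let $X_0\in L^p$ with $2<p\le\infty$, and let $\alpha(n)=O(n^{-r})$ with $r(1-2/p)>1/2$. Then only finitely many lags are rigid. This applies under (A), and to every bounded process with $r>1/2$.*

Both theorems rest on an estimate that does not depend on the degree of $a$.

**Lemma 5:** *Let $X_0\in L^p$ and $\alpha(n)=O(n^{-r})$, where $r>0$ and $r(1-1/p-1/q)>1/2$. There are numbers $\varepsilon_u\to0$ with the following property. If $\|\sum_{h\in I}a_hX_{-h}\|_q\le\Lambda$ for every interval $I$, then*
$$\Big\|\sum_{s=u}^v\mathcal P_0Y_s\Big\|_1\le\Lambda\varepsilon_u\qquad(1\le u\le v).$$

**Proof of Lemma 5:** Choose $\theta<1-1/p-1/q$ with $r\theta>1/2$, and put $1/w=1-1/p-1/q-\theta$. First let $v<2u$. Let $\xi$ be the sign of the sum, $W_t=(\mathcal P_0\xi)\circ\tau^t$ and $M=\sum_{t=u-v}^0W_t$. By stationarity, the norm in question equals
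$$\sum_{s=u}^vEW_0Y_s=EMY_u .$$
The $W_t$ are martingale differences bounded by 2, so $\|M\|_w\le c\sqrt u$.

Split $\ell_u=\ell'+\ell''$, where $\ell'$ contains the terms $X_j$ with $j\le u/2$. Since $EX_u=EM=0$, Lemma 1 and Hölder's inequality give
$$EMY_u=\mathrm{Cov}(M\ell',X_u)+\mathrm{Cov}(M,\ell''X_u)\le c\Lambda u^{1/2-r\theta}.$$
For general $v$, sum this bound over dyadic blocks. □

Put $d_s=\mathcal P_0X_s$. If $a$ vanishes at the lags below $u$, then
$$\mathcal P_0Y_s=d_s\ell_s\qquad(0\le s<u).\tag{2.5}$$

**Proof of Theorem 2:** We proceed in four steps.

*Step 1: Linear forms.* By monotonicity, (A) gives $\alpha(n)=O(n^{-r})$ with $r=(2+\delta)/\delta$. For $p=4+2\delta$ we have $r(1/2-1/p)=(1+\delta)/(2\delta)>1/2$. By Lemma 1,
$$\sum_{u\le s<2u}\|d_s\|_2\le\sqrt u\,\|E(X_u|\mathcal F_0)\|_2\le cu^{-1/(2\delta)}.$$
Thus $\sum_s\|d_s\|_2<\infty$, which is the condition of Hannan (1973). Also
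$$X_t=\sum_{s\ge0}d_s\circ\tau^{t-s},\qquad\gamma(j)=\sum_{s\ge0}Ed_sd_{s+|j|}.\tag{2.6}$$

The squares $(\sum_tb_tX_t)^2$ with $|b|\le1$ are uniformly integrable. To see this, keep finitely many $d_s$ in (2.6) and replace each by $\mathcal P_0$ of a truncation. The resulting change in $\sum b_tX_t$ is as small as we wish in $L^2$, uniformly in $b$. What remains is bounded in $L^4$ by Burkholder's inequality.

*Step 2: Proof of (2.4).* Suppose (2.4) fails for unit vectors $a^{(k)}$ vanishing at the lags up to $k$. Lemma 5 applies with $q=2$ and $\Lambda^2=2\pi\max f$. With (2.5) it gives, for $k\ge u$,
$$\Big\|D_0^{(k)}-\sum_{s<u}d_s\ell_s^{(k)}\Big\|_1\le\Lambda\varepsilon_u .\tag{2.7}$$
Along a subsequence, $(D_0^{(k)},(\ell^{(k)}_s)_s,(d_s)_s)$ converges in law to some $(D^*,(\ell_s^*)_s,(d_s)_s)$. Since $\ell_s^{(k)}$ is $\mathcal F_{s-k}$-measurable and the tail field is trivial, $\ell^*$ is independent of $d$.

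By (2.7) and Fatou's lemma, $D^*=\sum_sd_s\ell_s^*$, and this series converges absolutely in $L^2$. By Step 1, the covariances of $\ell^{(k)}$ converge to those of $\ell^*$. Lemma 4 and (2.6) now give
$$\liminf_k\sigma^2(a^{(k)})\ge E(D^*)^2=\sum_{j\in\mathbb Z}\gamma(j)E\ell_0^*\ell_{|j|}^*=\lim_k\sum_{j\in\mathbb Z}\gamma(j)E\ell_0^{(k)}\ell_j^{(k)}.$$
By Parseval's identity the last sum is the first term on the right of (2.4). This is a contradiction.

*Step 3: Proof of (i) and (ii).* That term is the Toeplitz form with symbol $(2\pi f)^2$, so (ii) follows from the min–max principle. By Szegő's eigenvalue distribution theorem, (2.4) also gives
$$\limsup_L L^{-1}\mathrm{corank}\,C_L\le(2\pi)^{-1}\mathrm{Leb}\{(2\pi f)^2\le\varepsilon\}.$$
The process is purely nondeterministic, so $f>0$ a.e. Letting $\varepsilon\to0$ proves (i).

*Step 4: Proof of (iii).* We factor out the zeros of $f$, as in the theory of mixing Gaussian sequences (Ibragimov and Rozanov, 1978). Suppose $f(\omega)=0$. Let $\Phi$ be the real polynomial with $\Phi(0)=1$ whose roots are simple and form the set $\{e^{i\omega},e^{-i\omega}\}$. Let $k\in\{1,2\}$ be its degree.

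By (2.6), $E|\sum d_se^{is\omega}|^2=2\pi f(\omega)=0$. Hence $\sum d_s\zeta^s=\Phi(\zeta)\sum d'_s\zeta^s$, where $d'$ arises from $d$ by taking tail sums with unimodular weights $k$ times. For $4<q<p$ the norms $\|d_s\|_q$ are rapid by Lemma 1, and so are the norms $\|d_s'\|_q$. Therefore $Z_t=\sum_sd'_s\circ\tau^{t-s}$ lies in $L^q$, has a spectral density, and satisfies $X=\Phi(B)Z$, with $B$ the backshift.

As $\rho\uparrow1$, bounded convergence in the spectral domain gives the $L^2$ limits
$$Z_t=\lim\Phi(\rho B)^{-1}X_t=\pm\lim\Phi(\rho B^{-1})^{-1}X_{t+k}.$$
So $Z_t$ is measurable for both $\mathcal F_t$ and $\mathcal F^{t+k}$. It follows that $Z$ has rapid mixing coefficients and satisfies (A). We repeat the operation as long as the spectral density has a zero.

Suppose the accumulated polynomial $\Phi$ has degree $k$. Every event $A\in\sigma(Z_0)$ then has $P(A)(1-P(A))\le\alpha(k)$. Hence $Z_0$ differs from its median with probability at most $4\alpha(k)$, and $X_0$ differs from a constant with probability at most $4(k+1)\alpha(k)$. This is impossible for large $k$. So the procedure stops at a process $Z$ covered by (ii).

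Finally define $a'$ by $\sum a_h'\cos h\omega=|\Phi(e^{i\omega})|^2\sum a_h\cos h\omega$. The map $a\mapsto a'$ is linear and injective. Shifting a product $Z_iZ_j$ in time changes it by a term of the form $G_t-G_{t-1}$. So if $a$ is rigid for $X$, then $a'$ is rigid for $Z$. Hence $\nu<\infty$. □

**Proof of Theorem 3:** For a rigid lag $h$, (2.1) and Lemma 2 give $\sum_{s=0}^v\mathcal P_0Y_s=\mathcal P_0G_v$. Also $\|\mathcal P_0G_v\|_1=\|\mathcal P_{-v}G_0\|_1\to0$. By (2.5) and Lemma 5 with $q=p$,
$$\Big\|\sum_{s<u}d_sX_{s-h}\Big\|_1\le\|X_0\|_p\,\varepsilon_u\qquad(h\ge u).$$
Suppose there are infinitely many rigid lags, and let $h\to\infty$ along them. By mixing and Fatou's lemma, $E|\sum_{s<u}d_sX'_s|\le\|X_0\|_p\varepsilon_u$, where $X'$ is an independent copy of $X$.

Along a subsequence of $u$, and for almost every value of $(d_s)$, we thus have $\sum_{s<u}d_sX'_s\to0$ in $L^1$. Since $X_0$ is not $\mathcal F_{-1}$-measurable, some such value has $d_0\ne0$. Then $X'_0$ is a function of $(X'_s)_{s\ge1}$. It is therefore tail measurable and constant, a contradiction. □

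## 3 A model with infinitely many rigid lags

**Theorem 4:** *There is a strictly stationary, symmetric, nonzero process with values in $\{-1,0,1\}$ such that $\alpha(n)=O(n^{-r})$ for every $r<1/2$ and, for infinitely many $h$,*
$$\sup_nE\Big(\sum_{t=1}^nX_tX_{t-h}\Big)^2<\infty.\tag{3.1}$$

A stationary sequence with $L^2$-bounded partial sums has the form $G_t-G_{t-1}$ with $G_0\in L^2$ (Browder, 1958). So these lags are rigid. Thus Theorem 1 fails under strong mixing alone, and the exponent $1/2$ in Theorem 3 cannot be lowered.

We add one lag at a time, by slightly biasing the signs of short blocks so as to confine the running sum of lagged products. Building a mixing example scale by scale is a familiar method; see Bradley (2011). The bias is hard to detect because a long inner product is nearly independent of any event of product form in its two arguments. That idea is known from Chor and Goldreich (1988).

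A *word* is a finite nonempty string over $\{-1,0,1\}$. A law $\mu$ on words is *admissible* if:

- (W1) it is invariant under negation, and the word length has all moments;
- (W2) the word $0$ has positive probability, and no other word of length one has;
- (W3) for some $l\ge2$, the words $0^l$ and $e=10^{l-1}$ have positive probability.

Let $U$ be the stationary concatenation of independent $\mu$-words, $R$ the set of their right endpoints, and $V_t=(U_t,1\{t\in R\})$. An *$R$-interval* is a set $(s,t]$ of integers between consecutive points of $R$. An aperiodic stationary regenerative process whose cycle length has all moments has rapid mixing coefficients (Pitman, 1974; Lindvall, 1992). So $\alpha_V(n)$ is rapid.

Say that $\mu$ *cancels* the lag $k$ if every word $w$ of positive probability has $\sum_tw_tw_{t+k}=0$ and has no nonzero letter among its last $k$ letters. In that case $U_tU_{t-k}=\Gamma_t-\Gamma_{t-1}$, where $\Gamma_t=\sum_{s<j\le t}U_jU_{j-k}$ and $s$ is the last point of $R$ up to $t$. Put $N_k(\mu)=\|\Gamma_0\|_2$, which is finite.

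**Lemma 6:** *Let $\mu$ be admissible, $0<r<1/2$ and $\varepsilon>0$. For every sufficiently large $h$ there is an admissible $\mu'$, with process $V'_t=(X_t,1\{t\in R'\})$, such that:*

- *(a) $\mu'$ cancels $h$. It also cancels each $k$ cancelled by $\mu$, with $N_k(\mu')\le N_k(\mu)$.*
- *(b) $P(X_0\ne0)\ge P(U_0\ne0)-\varepsilon$.*
- *(c) $\alpha_{V'}(n)\le\alpha_V(n)+\varepsilon n^{-r}$ for all $n\ge1$.*

**Proof of Lemma 6:** Fix $0<\kappa<1/6$ with $2\kappa<1/2-r$, and put
$$b=\lceil h^\kappa\rceil,\qquad\lambda=h^{\kappa-1/2},\qquad\eta=\lambda b=o(h^{-r}).$$
Positive constants $c,c'$ may change from line to line and do not depend on $h$. The proof has six steps.

*Step 1: Cells.* The set $S=R\cap(R+h)$ is a.s. unbounded in both directions. It cuts $\mathbb Z$ into *cells* $(s,s']$. Each cell, and its translate by $-h$, is a union of $R$-intervals. A cell is *long* if it has more than $b$ sites. A *twin* is an $R$-interval of length $l$ whose translate by $-h$ is also an $R$-interval. Every twin is a cell.

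Let $\Omega_t$ be the event that any $b$ consecutive sites in $[t-3h,t+3h]$ contain a twin. In a window of $b$ sites, choose at least $c\sqrt b$ intervals of length $l$ at mutual distances at least $\sqrt b$. These intervals and their translates are $R$-intervals with a fixed probability $p>0$ each. The window therefore has no twin with probability at most $(1-p^2)^{c\sqrt b}+2b\,\alpha_V(\lfloor\sqrt b\rfloor-1)$. So $P(\Omega_t^c)$ is rapid in $h$.

Given $R$, let $Q$ be the law under which the $R$-intervals carry independent words. The word is zero inside a long cell. Otherwise it has law $\mu$ conditioned on its length. On $\Omega_0$, the restriction of $Q$ to $[-2h,2h]$ is the conditional law of $U$ given $R$.

*Step 2: The new process.* Let $\pi$ be the law of $\xi+\sum_{k=1}^bk\,\epsilon_k$, where $P(\xi=g)\propto e^{-\lambda|g|}$ on $\mathbb Z$, the $\epsilon_k$ are uniform on $\{0,1\}$, and all are independent. Let $\pi_k$ be the law obtained by omitting $k\epsilon_k$, and let $\pi_0=\pi$. For $|g-g'|\le b$ put $J(g,g')=\pi_{|g-g'|}(\min(g,g'))$. Then $J$ is symmetric and, for $0\le k\le b$,
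$$J(g,g+k)+J(g,g-k)=2\pi(g),\qquad e^{-\lambda k}\le\frac{J(g,g\pm k)}{\pi(g)}\le e^{\lambda k}.\tag{3.2}$$

Since $\lambda b^2\le1$, $\pi(g)$ is comparable to $\lambda e^{-\lambda|g|}$. This gives the Poincaré inequality
$$\mathrm{Var}_\pi F\le c\lambda^{-2}\sum_g\pi(g)|F(g+1)-F(g)|^2 .\tag{3.3}$$
Indeed, for $g>0$ the Cauchy–Schwarz inequality gives
$$|F(g)-F(0)|^2\le c\lambda^{-1}\sum_{0\le j<g}e^{\lambda(g-j)/2}|F(j+1)-F(j)|^2 .$$
Sum this against $\pi(g)$, and treat $g<0$ in the same way.

Given $R$, we define a Markov chain $\Xi_s=(X_{(s-h,s]},G_s)$, indexed by $s\in S$. Across a long cell, put $X=0$ and leave $G$ unchanged. Across any other cell $(s,s']$, let $x=X_{(s-h,s'-h]}$ and $g=G_s$. Choose $z=X_{(s,s']}$ with probability
$$Q(z)J(g,g')/\pi(g),\qquad g'=g+\langle x,z\rangle,$$
and set $G_{s'}=g'$. These probabilities sum to one, by (3.2) and the symmetry of $Q$.

If $(x,g)$ has law $Q\otimes\pi$, then $(x,g,z,g')$ has law
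$$Q(x)Q(z)J(g,g')\,1\{g'=g+\langle x,z\rangle\}.\tag{3.4}$$
Pairing $x$ with $-x$ shows that $(z,g')$ has law $Q\otimes\pi$. So there is a unique two-sided chain in which every $\Xi_s$ has law $Q\otimes\pi$. The construction commutes with shifts, so $X$ is stationary. By construction,
$$G_t-G_s=\sum_{s<j\le t}X_jX_{j-h}\qquad(s<t\text{ in }S).\tag{3.5}$$
We shall use the following locality property.

(L) For $s\in S$, the conditional law of the chain up to $s$ depends only on $R\cap(-\infty,s]$. The transitions after $s$ depend only on $R\cap[s-h,\infty)$.

Finally put $R'=\{t:[t-h,t]\subset R,\ G_t=0\}$, which is a subset of $S$.

*Step 3: Input and output are nearly independent.* Fix $R\in\Omega_0$, and $s,t\in S\cap[0,h]$ with $t-s\ge h/2$. We claim that the maximal correlation $\rho$ satisfies
$$\rho\big((X_{(s-h,t-h]},G_s),\ (X_{(s,t]},G_t)\big)\le c\eta.\tag{3.6}$$

Let the cells in $(s,t]$ have inputs $x_i$, outputs $z_i$ and final $G$-values $g_i$, for $1\le i\le N$, and let $g_0=G_s$. The variables $\zeta_i=(z_1,\dots,z_i,x_{i+1},\dots,x_N,g_i)$ form a Markov chain, and each has a product law. Take $\phi_0=\phi_0(\zeta_0)$ with mean zero and $L^2$ norm at most one, and put $\phi_i=E(\phi_0|\zeta_i)$. We must show $\|\phi_N\|\le c\eta$.

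By (3.4), $\phi_i=\mathcal K_i\phi_{i-1}$, where, suppressing the other coordinates,
$$(\mathcal K_i\phi)(z,g')=\sum_xQ(x)\frac{J(g,g')}{\pi(g')}\phi(x,g),\qquad g=g'-\langle x,z\rangle .$$
These operators are contractions. They preserve evenness and oddness in each of the $N$ block coordinates, and different parity patterns are orthogonal. So we may assume that $\phi_0$ is even or odd in each $x_i$.

Let $\Pi$ denote averaging over $g$ with respect to $\pi$, and $E_i$ averaging over $x_i$. Then
$$(\Pi\mathcal K_i\phi)(z)=\sum_{x,g}Q(x)J(g,g+\langle x,z\rangle)\phi(x,g).$$
Pairing $x$ with $-x$ in the last two formulas and using (3.2), we obtain
$$\Pi\mathcal K_i\phi=\mathcal K_i\Pi\phi=E_i\Pi\phi\quad\text{if $\phi$ is even in }x_i,\tag{3.7}$$
$$\|\Pi\mathcal K_i\phi\|\le2\eta\|\phi\|,\quad\|\mathcal K_i\Pi\phi\|\le2\eta\|\phi\|\quad\text{if $\phi$ is odd in }x_i.\tag{3.8}$$

If cell $i$ is a twin, then in addition
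$$\Delta:=\|\phi\|^2-\|\mathcal K_i\phi\|^2\ge c\lambda^2\|\phi-\Pi\phi\|^2.\tag{3.9}$$
To prove this, fix the other coordinates and note that $\Delta=E\,\mathrm{Var}(\phi(x,g)|z,g')$. By (W3), both $x$ and $z$ take the values $0$ and $e$ with probabilities bounded below.

Given $z=0$, we have $g=g'$ and $x$ has law $Q$. So $E|\phi(x,g)-\phi(0,g)|^2\le c\Delta$. Given $z=e$ and $g'$, the values $(0,g')$ and $(e,g'-1)$ of $(x,g)$ both have probability bounded below. So $\sum_g\pi(g)|\phi(0,g+1)-\phi(e,g)|^2\le c\Delta$. Together these give
$$\sum_g\pi(g)|\phi(0,g+1)-\phi(0,g)|^2\le c\Delta .$$
By (3.3) and the first bound, $\mathrm{Var}\,\phi(x,g)\le c\lambda^{-2}\Delta$. This proves (3.9).

It suffices to treat the cases $\Pi\phi_0=\phi_0$ and $\Pi\phi_0=0$. In the first case, even steps merely average, by (3.7). The first odd step reduces the norm to at most $2\eta$, by (3.8). If there is no odd step, then $\phi_N=E\phi_0=0$.

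In the second case, (3.7) and (3.8) give $\|\Pi\phi_i\|\le2\eta$ for all $i$. At each twin, (3.9) then yields
$$\|\phi_i\|^2-4\eta^2\le(1-c\lambda^2)\big(\|\phi_{i-1}\|^2-4\eta^2\big).$$
There are at least $h/(3b)$ twins, so $\|\phi_N\|^2\le4\eta^2+\exp(-ch^\kappa)$. This proves (3.6).

*Step 4: Decoupling at the origin.* Fix $R\in\Omega_0$ and $1\le n\le b$. Let $u$ be the last point of $S$ in $(-\infty,0]$, and $v$ the first in $[n+h,\infty)$. Under $P^*$, let the letters on $(u-h,v]$ have law $Q$, and let $G_u,G_v$ have law $\pi$, independently of the letters and of each other. We claim that, for $\phi=\phi(X_{(u-h,0]},G_u)$ and $\psi=\psi(X_{[n,v]},G_v)$,
$$|E(\phi\psi|R)-E^*\phi\psi|\le c\eta\,\|\phi\|_{L^2(P^*)}\|\psi\|_{L^2(P^*)}.\tag{3.10}$$

Let $s$ be the first point of $S$ with $s\ge v-h$, and $t$ the last with $t\le u+h$. Then $s-u\le4b$, $v-t\le4b$, and Step 3 applies to $s,t$. The letters and $G_s$ determine the other $G$-values by (3.5). Their joint probability is
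$$Q(\text{letters})\,\pi(G_s)\prod_{\text{cells in }(u,s]}\frac{J(g,g')}{\pi(g')}\prod_{\text{cells in }(s,v]}\frac{J(g,g')}{\pi(g)},$$
where $g,g'$ are the values of $G$ at the two ends of a cell. Delete the factors of the cells outside $(s,t]$. By (3.2), this changes every probability by a factor $1+O(\eta)$.

Put $x=X_{(s-h,t-h]}$ and $z=X_{(s,t]}$, and let $y$ denote all remaining letters. In the resulting law, $y$ has law $Q$ and is independent of $(x,G_s,z,G_t)$, which is distributed as in Step 3. Because $t-h\le u$ and $v-h\le s$, the increments $G_s-G_u$ and $G_v-G_t$ are functions of $y$. Both are bounded by $4b$.

Given $y$, therefore, $\phi$ depends only on $(x,G_s)$ and $\psi$ only on $(z,G_t)$. By (3.6) we may make these two pairs independent, with an error of the size allowed in (3.10). After that, given all the letters, $G_u$ and $G_v$ are independent, and each has law $\pi$ shifted by at most $4b$. This law has density $1+O(\eta)$ with respect to $P^*$, and (3.10) follows.

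In particular, given $R\in\Omega_0$,
$$\rho(\Xi_u,\Xi_v)\le c\eta.\tag{3.11}$$

*Step 5: Proof of (c).* Let $A\in\sigma(V'_j:j\le0)$ and $B\in\sigma(V'_j:j\ge n)$. First let $n\le b$. On $\Omega_0$ the set $R'$ does not meet $[u,v]$, because a twin contains a site outside $R$. By the Markov property and (L), on $\Omega_0$ we have $P(A\cap B|R)=E(\phi\psi|R)$ for $[0,1]$-valued functions
$$\phi=\phi(R\cap(-\infty,0],X_{(u-h,0]},G_u),\qquad\psi=\psi(R\cap[n,\infty),X_{[n,v]},G_v).$$
Here $\phi$ is the probability of $A$ when the chain is run backwards from $u$. Likewise $\psi$ is the probability of $B$ when it is run forwards from $v$, with no point of $R'$ in $[n,v)$.

Substitute $U$ for $X$, and average the last argument over $\pi$. This gives $[0,1]$-valued functions $\tilde\phi$ of $(V_j)_{j\le0}$ and $\tilde\psi$ of $(V_j)_{j\ge n}$. By (3.10),
$$|P(A\cap B)-E\tilde\phi\tilde\psi|\le c\eta+P(\Omega_0^c)\le c'\eta .$$
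The same bound holds for $|P(A)-E\tilde\phi|$ and $|P(B)-E\tilde\psi|$. Hence $\alpha_{V'}(n)\le\alpha_V(n)+c\eta$ for $n\le b$. For $n\ge b$ it follows that $\alpha_{V'}(n)\le\alpha_V(b)+c\eta\le c'\eta$. Since $\eta=o(h^{-r})$, (c) holds for $n\le400h$.

For $n>400h$, put $d=\lfloor\sqrt{nh}\rfloor\ge20h$ and $k=\lfloor n/d\rfloor-1\ge\sqrt{n/h}-2$. Let $\theta_i=c\eta$ on $\Omega_{id}$, and $\theta_i=1$ otherwise. Maximal correlation is submultiplicative along a Markov chain, so (3.11) gives
$$|P(A\cap B|R)-P(A|R)P(B|R)|\le\theta_1\cdots\theta_k .$$
The $\theta_i$ depend on parts of $R$ at mutual distances at least $d/2$, and $E\theta_i\le c'\eta$.

Whether a site lies in a long cell is decided by $S$ within distance $b$ of it. So, by (L) and the form of $Q$, $P(A|R)$ depends only on $R\cap(-\infty,b]$, and $P(B|R)$ only on $R\cap[n-3h,\infty)$. Consequently
$$\alpha_{V'}(n)\le(c'\eta)^k+(k+1)\,\alpha_V(\lfloor d/2\rfloor).\tag{3.12}$$
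For large $h$, the first term is at most $c'\eta2^{1-k}\le c\eta h^rn^{-r}$. The second is at most $n\,\alpha_V(\lfloor\sqrt n\rfloor)$, which is rapid. This proves (c). For fixed $h$, (3.12) also shows that $\alpha_{V'}(n)$ is rapid.

*Step 6: The new words.* We have $P(0\in R')>0$. If $t\in R'$, then $\Xi_t=(0^h,0)$ by (W2). By (L) and the renewal property of $R$, the process restarts at $t$ independently of its history. So the strings between consecutive points of $R'$ are independent with a common law $\mu'$.

The transitions commute with $(X,G)\mapsto(-X,G)$, so $\mu'$ is symmetric. With $m=\lfloor\sqrt n\rfloor$,
$$P(R'\cap[1,n]=\emptyset)\le P(0\notin R')^m+m\,\alpha_{V'}(m).$$
This is rapid, which gives (W1). Property (W2) is immediate.

For (W3), let a point of $R'$ be followed by one $R$-interval of length $l$ and then $h$ of length one. All the lag-$h$ products vanish there, so $G$ stays at zero. Thus $0^{l+h}$ and $e0^h$ have positive probability.

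Each new word has no nonzero letter among its last $h$ letters, and by (3.5) its lag-$h$ sum is zero. So $\mu'$ cancels $h$. Given $R$, the word of $X$ on an $R$-interval has law $Q$. It is therefore either distributed as the word of $U$ or is zero. This gives the rest of (a). It also gives $P(X_0\ne0)\ge P(U_0\ne0)-P(\Omega_0^c)$, which is (b). □

**Proof of Theorem 4:** Let $\mu_0$ be uniform on the words $(0),(0,0),(1,0),(-1,0)$. It is admissible, and $P(U_0\ne0)=2/7$. Apply Lemma 6 repeatedly, with $r_j\uparrow1/2$, $\varepsilon_j=2^{-j-3}$ and $h_1<h_2<\cdots$. This gives laws $\mu_j$ and processes $V^{(j)}$.

By compactness, the corresponding letter processes have a subsequential weak limit $X$. It is stationary and symmetric, and $P(X_0\ne0)\ge2/7-1/8>0$. Probabilities of cylinder sets converge, so for every $j$ and $n$,
$$\Big\|\sum_{t=1}^nX_tX_{t-h_j}\Big\|_2\le2N_{h_j}(\mu_j),\qquad\alpha_X(n)\le\alpha_{V^{(j)}}(n)+n^{-r_{j+1}} .$$
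The first bound is (3.1). The second gives the stated mixing rate, since each $\alpha_{V^{(j)}}$ is rapid. □

## 4 Conclusion

Bartlett's matrix of a mixing process can have any finite corank. Under (A), the CUSUM statistic nevertheless loses only a bounded number of degrees of freedom in each of three cases: the process is absolutely regular, its spectral density is positive, or its mixing coefficients are rapid. Strong mixing alone gives no such bound. For bounded processes, the critical mixing exponent for having infinitely many rigid lags is exactly $1/2$.

Two cases are not settled here. If (A) holds but none of the three conditions does, we have proved only that the corank is $o(L)$ and that finitely many single lags are rigid. The boundary rate $\alpha(n)=O(n^{-1/2})$ is also open.
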